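\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{Who keeps starting rumors?\\ Thresholds for the long-term anonymity of random push gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A node that spreads one rumor by gossip enjoys some anonymity. Can it stay anonymous when it spreads many rumors that are known to have the same author? We study this question for push gossip on the complete graph: each call goes to a fresh uniformly random peer, only informed nodes call, and a fixed set of $f\le n/2$ of the $n$ nodes passively records what it sees. For synchronous distributed protocols facing an adversary with a clock, we show that the answer changes at $f=n^{1/3}$, up to logarithmic factors. We give a protocol under which no attack identifies a uniformly random source of $k$ rumors with probability more than $O\big((f^3\log^5(kn)/n)^{1/2}\big)$, at a cost of $O((n/f)\log^2(kn))$ extra rounds per rumor. If $f\le n^{1/3-\Omega(1)}$, the source thus survives $\exp(n^{\Omega(1)})$ rumors. Conversely, if $f\ge Cn^{1/3}\log n$, then every such protocol reveals its source after $O((n/f)\log^2 n)$ rumors, whatever memory, shared secrets and message contents it uses. We also treat the model of Bellet, Guerraoui and Hendrikx, in which calls may be centrally scheduled and the adversary sees only the order of the calls it receives. There the threshold is $n^{1/2}$. Our protocols let the source cancel its own trace by biasing its behavior as a decoy. Our attack uses the curious nodes as a sample of the network, on which it simulates the consequences of each intercepted call.
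\end{abstract}

\section{Introduction}

In a \emph{gossip} protocol, nodes that know a rumor pass it on to randomly chosen peers. A node that receives the rumor cannot be sure that the caller is its author, and this gives the author some protection. Bellet, Guerraoui and Hendrikx~\cite{BGH} quantified this protection using differential privacy, against an adversary that monitors $f$ \emph{curious} nodes out of $n$.

Their guarantees concern one rumor. Yet a whistle-blower may release a series of documents, and a cryptocurrency user may sign many transactions with one key. The adversary then knows that all these rumors come from the same node. The composition rule of differential privacy turns the best single-rumor bound $\delta=f/n$ into $kf/n$ for $k$ rumors, which is empty once $k\ge n/f$. The simulations of~\cite{BGH} show detection improving quickly with $k$.

There is a simple reason to expect this loss to be unavoidable. The source must place the first call for each rumor, so it should reach the curious nodes first more often than other nodes do. This is the \emph{predecessor attack}~\cite{RR,WALS}. The standard defenses are to reuse a fixed first hop or to have idle nodes send cover traffic. Random push gossip allows neither. Is its source then bound to be found, whatever the protocol?

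We show that the answer depends on $f$, and we locate the transition up to logarithmic factors in two models. In the first, protocols are \emph{local}: each node acts on its own memory, and the adversary has a clock and reads the memories of the curious nodes. The second is the model of~\cite{BGH}: protocols may be centrally \emph{scheduled}, and the adversary sees the ordered list of calls that it receives. In both, the graph is complete, the curious nodes are fixed and passive, and protocols may keep state between rumors. Table~\ref{tab} gives the results. When $f$ is below the threshold by a factor $n^{\Omega(1)}$, the source can hide for $\exp(n^{\Omega(1)})$ rumors. Above the threshold, no protocol outlasts the composition bound by more than logarithmic factors.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & Local protocols, timed view & Scheduled protocols, ordered view\\ \hline
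Threshold & $n^{1/3}$ & $n^{1/2}$\\ \hline
Achievable detection & $O\big(\sqrt{f^3K^5/n}\big)$ & $O\big(\sqrt{f^2K^3/n}\big)$\\
probability & (Theorem~\ref{thm:local}) & (Theorem~\ref{thm:sched})\\ \hline
Every protocol fails if & $f\ge Cn^{1/3}\ln n$ & $f\ge\sqrt{2n}$\\
 & and $k\ge C\frac nf\ln^2 n$ & and $k\ge 64\frac nf\ln n$\\
 & (Theorem~\ref{thm:attack}) & (Theorem~\ref{thm:count})
\end{tabular}
\caption{Detecting a uniformly random honest source of $k$ rumors with $f\le n/2$ curious nodes. Here $K=\lceil\log_2(2kn)\rceil$, and a protocol fails if detection succeeds with probability $1-o(1)$.}
\label{tab}
\end{table}

Our protocols hide the source in a fixed secret \emph{crowd}. Members of the crowd are occasionally recruited as decoys and place a burst of calls. Decoys alone would only delay detection, because the source would still call slightly more, and earlier, than the other members. So when the source happens to be recruited itself, it draws its burst from a modified distribution. The modification cancels the effect of its initial calls on the law of the adversary's entire view, up to an exponentially small error.

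Our attack on local protocols rests on a different idea. A random set of curious nodes is a sample of the network. After intercepting a call, the adversary can run the protocol on this sample and learn what the call would cause, up to about $f$ further calls. This explains the exponent $1/3$. A given decoy hears the rumor before the adversary with probability about $1/f$, so it must then act about $f$ times as much as the source. Each imitation of the source must cause about $f$ calls, or the simulation exposes it. But only about $n/f$ calls can take place between two interceptions. Imitation therefore requires $f^2\lesssim n/f$.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the models. Section~\ref{sec:count} analyzes the predecessor attack. The protocols are in Section~\ref{sec:hide}, and the simulation attack is in Section~\ref{sec:attack}, with its technical steps in Appendix~\ref{app}.

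\section{Background and Related Work}
\label{sec:related}

\subsection{Privacy of Gossip}

The framework of~\cite{BGH} has been extended to general graphs, against eavesdroppers~\cite{JHD} and against curious nodes~\cite{GKKPV}. These works analyze a single rumor. Like~\cite{GKKPV}, we let $f$ vary freely, whereas~\cite{BGH} mostly keeps $f/n$ constant. Our question comes from the multiple-rumor experiment in~\cite[Section~6.2]{BGH}, which tests one attack against one family of memoryless protocols.

\subsection{Locating a Persistent Source}

Reiter and Rubin~\cite{RR} observed that rebuilding random paths exposes their initiator. Wright, Adler, Levine and Shields~\cite{WALS} proved this for a class of protocols with uniformly chosen relays. Figueiredo, Nain and Towsley~\cite{FNT} gave conditions for the success of the same attack in a more general model. Section~\ref{sec:count} adapts this counting argument to gossip. Defenses that fix the first hop include helper nodes~\cite{WALS2} and, within an epoch, Dandelion++~\cite{DPP}. Hiding inside a fixed group is the basis of $k$-anonymous transmission~\cite{ABH}, where all members transmit whether or not they have a message. We know of no earlier protocol that withstands superpolynomially many linked rumors with uniformly random calls and no spontaneous traffic. Nor do we know of an attack on all stateful local protocols for $f\ll\sqrt n$.

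\subsection{Signed Measures and Polynomials}

Bounds on low-degree polynomials yield, by duality, distributions that are hard to tell apart from partial observations. This idea is standard in bounded indistinguishability~\cite{BIVW}, and related polynomial estimates govern population recovery~\cite{MS} and trace reconstruction~\cite{DOS,NP}. We borrow it in Section~\ref{sec:signed}. The new difficulty is to realize the signed measures in a protocol where no node may act before it is informed.

\section{A Model of Repeated Gossip}
\label{sec:model}

\subsection{Inputs and Outputs}

Let $V$ be a set of $n$ nodes and $F\subset V$ a set of $f$ curious nodes, with $1\le f\le n/2$. Put $p=f/n$. The other nodes are \emph{honest}. One node, the \emph{source}, spreads $k$ rumors in $k$ successive \emph{sessions}. The contents of the rumors are fixed and do not depend on the source.

\begin{assumption}[Random push]
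At the start of a session only the source is informed, and only informed nodes may call. A call gives the rumor to a node drawn uniformly from $V$, independently of the past, and the caller learns who this callee is. Every session ends almost surely, with all nodes informed. The protocol may depend on $n$, $f$ and $k$, but not on $F$. Curious nodes follow the protocol.
\end{assumption}

A call is the \texttt{tell\_gossip} primitive of~\cite{BGH}. The next definition is their model, with memory allowed between sessions.

\begin{definition}[Scheduled protocols]
A randomized scheduler, which knows the source and the history of all sessions so far, chooses the informed node that places the next call. The adversary gets the \emph{ordered view}: for each session, the sequence of pairs (caller, callee) of the calls whose callee is in $F$.
\end{definition}

\begin{definition}[Local protocols]
Time runs in synchronous rounds on a common clock. Each node has a memory that persists across sessions. Initial memories may be arbitrarily correlated and may depend on the source. In each round, each informed node decides whether to place one call, using the clock, its memory and private coins. After learning the callee, it may attach any string. The callee stores this string and the caller's identity, and can react from the next round on. Uninformed nodes do nothing, and there is no other communication. The adversary gets the \emph{timed view}: the memories of the curious nodes and all calls they place or receive, round by round.
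\end{definition}

We order the calls of a local protocol by round, and then by the caller's identity. A local protocol is then a scheduled protocol, and its timed view determines its ordered view.

By \emph{standard push from $h$} we mean a fresh dissemination that starts at $h$ and ignores earlier calls. Each node that it reaches keeps calling, and as in~\cite{BGH} it stops once it has reached every node. In a local protocol its calls carry a flag.

\subsection{Privacy Definitions}

The \emph{detection probability} $\Det$ of a protocol is the largest probability of naming the source from the view of all $k$ sessions. The maximum is over all sets $F$ of size $f$ and all attacks, and the source is uniform in $V\setminus F$. Attacks know the protocol and have unlimited computing power. This is the quantity that the prediction uncertainty of~\cite{BGH} serves to bound.

A protocol is $(\epsilon,\delta)$-\emph{differentially private} if $\Pr_u(S)\le e^\epsilon\Pr_v(S)+\delta$ for all $F$, all honest sources $u,v$ and all sets $S$ of views. Theorem~\ref{thm:count} shows that this guarantee cannot last when $f\ge6$. It can last within a crowd.

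\begin{definition}
A protocol \emph{$\delta$-hides} a set $D\subset V$ if, for every $F$ disjoint from $D$, there is a law $Q$ such that for every source $u\in D$ the view of all $k$ sessions is within total variation distance $\delta$ of $Q$.
\end{definition}

This implies $(0,2\delta)$-differential privacy among the sources in $D$.

\begin{lemma}\label{lem:crowd}
Suppose that each set of $m$ nodes is $\delta$-hidden by some protocol. Let the source draw, once, a uniform $m$-set $D$ containing itself, and use the protocol for $D$. Then $\Det\le 1/m+mf/n+\delta$.
\end{lemma}

\begin{proof}
The set $D$ meets $F$ with probability at most $(m-1)f/(n-1)\le mf/n$. Given any $D$ disjoint from $F$, the source is uniform in $D$. An attack run on a sample from $Q$ names it with probability at most $1/m$.
\end{proof}

Throughout, $K=\lceil\log_2(2kn)\rceil$, so that $K\ge2$ and $k2^{-K}\le1/n$. Constants in $O(\cdot)$ are absolute. We use the Chernoff bounds~\cite{MU} in their usual form for adapted sequences. Let $X$ be a sum of variables in $[0,B]$, and let $0<t\le1$. If the conditional means of the variables given the past sum to at most $\mu$, then $\Pr(X\ge(1+t)\mu)\le e^{-t^2\mu/(3B)}$. If they sum to at least $\mu$, then $\Pr(X\le(1-t)\mu)\le e^{-t^2\mu/(2B)}$. A binomial variable $X$ also satisfies $\Pr(X\ge r)\le2^{-r}$ for $r\ge6\,\E X$.

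\section{Counting First Contacts}
\label{sec:count}

The \emph{first contact} of a session is the first node to call a curious node. Counting first contacts defeats several large classes of protocols.

\begin{theorem}[Predecessor attack]\label{thm:count}
Let $n\ge18$. A scheduled protocol has $\Det\ge1-ne^{-kf/(32n)}$ in each of the following cases:
\begin{enumerate}
\item[(i)] $f^2\ge2n$;
\item[(ii)] no node ever places more than $f/2$ calls in a session;
\item[(iii)] $f\ge3$, and the law of each session given the earlier ones is invariant under permutations of the nodes other than the source.
\end{enumerate}
Moreover, if $f\ge6$, then every $(\epsilon,1/4)$-differentially private scheduled protocol has $\epsilon\ge kf/(32n)-\ln4$.
\end{theorem}

\begin{proof}
List the nodes that are the first contact in at least $3kp/4$ sessions. First contacts are honest. The source places the first call of each session, and this call reaches $F$ with probability $p$. So the source is missing from the list with probability at most $e^{-kp/32}$.

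Any other honest node $v$ is called before every curious node with probability $1/(f+1)$, whatever happened in earlier sessions. It is therefore the first contact with probability at most $1/(f+1)$. In case (ii) the bound improves to $(f/2)p/(f+1)$, and in case (iii) symmetry gives $1/(n-f-1)$. In each case the probability is at most $p/2$, so $v$ is listed with probability at most $e^{-kp/24}$. A union bound proves the first claim.

If $f\ge6$, the list has at most $4n/(3f)\le(n-f-1)/2$ entries. Fix a source $u$. Some honest $v\ne u$ is then missing from the list with probability at least $1/2$. Comparing the sources $u$ and $v$ on this event gives $1/2\le e^{\epsilon-kp/32}+1/4$.
\end{proof}

Case (iii) covers the muting protocols of~\cite{BGH}, including the one that is optimal for a single rumor. When $f/n$ is constant, case (i) shows that $O(\log n)$ rumors defeat every protocol. For $3\le f<\sqrt{2n}$, the theorem tells us what a long-lived protocol must do: it must favor some nodes persistently, and sometimes let one node place many calls.

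\section{Hiding the Source}
\label{sec:hide}

\subsection{Signed Rates}
\label{sec:signed}

For a signed measure $\sigma$, let $\|\sigma\|$ be the total mass of $|\sigma|$. Let $\bar\sigma=|\sigma|/\|\sigma\|$, and let $\sgn_\sigma$ be the sign of $\sigma$, so that $\sgn_\sigma\cdot\bar\sigma=\sigma/\|\sigma\|$. We say that $\sigma$ \emph{represents} a linear functional $\lambda$ if $\int P\,d\sigma=\lambda(P)$ for all polynomials $P$ of degree at most $K$.

\begin{lemma}\label{lem:signed}
Let $\Lambda>0$. The following functionals are represented by finitely supported signed measures:
\begin{enumerate}
\item[(a)] $P'(0)$, by a measure on $[0,\Lambda]$ of norm at most $2K^2/\Lambda$;
\item[(b)] $P(0)$, by a measure on $[\Lambda/(4K^2),\Lambda]$ of norm at most $2$;
\item[(c)] $P(0)-\int P\,d\mu$, for any probability measure $\mu$ on $[0,b]$ with $b\le\Lambda$, by a measure on $[0,\Lambda]$ of norm at most $2K^2b/\Lambda$;
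\item[(d)] $\sum_{r\ge0}(-1)^rP^{(r)}(0)$, by a measure on $[0,4K^2]$ of norm at most $2$.
\end{enumerate}
The measures in (a) and (c) have total mass zero.
\end{lemma}

\begin{proof}
Suppose that $|\lambda(P)|\le A\max_I|P|$ for all $P$ of degree at most $K$, where $I$ is a compact interval. By the separation theorem in finite dimension, $\lambda$ is a convex combination of functionals $P\mapsto\pm AP(x)$ with $x\in I$. So it suffices to bound each functional.

Markov's inequality for polynomials~\cite[Section~5.1]{BE} states that
\[
\max_{[0,\Lambda]}|P'|\le\frac{2K^2}{\Lambda}\max_{[0,\Lambda]}|P|.
\]
This gives (a) and (c). Iterating it with $\Lambda=4K^2$ gives (d). It also shows that $P$ varies by at most $\frac12\max_{[0,\Lambda]}|P|$ on $[0,\Lambda/(4K^2)]$, which gives (b). For the last claim, take $P=1$.
\end{proof}

By linearity, the same identities hold for polynomials with coefficients in a Banach space. Call a power series $H(x)=\sum_rH_rx^r$ \emph{tame on $[0,\Lambda]$} if $\|H_r\|\Lambda^r\le(K/8)^r/r!$ for all $r$. Dropping its terms of degree $K$ and above changes it on $[0,\Lambda]$ by at most
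\begin{equation}\label{eq:tau}
\tau=\sum_{r\ge K}\frac{(K/8)^r}{r!}\le2(e/8)^K,
\qquad\text{and}\qquad K^2\tau=O(2^{-K}).
\end{equation}

\subsection{A Local Protocol}

\begin{theorem}[Hiding below $n^{1/3}$]\label{thm:local}
Every set $D$ of $m$ nodes is $\delta$-hidden from the timed view by a local protocol, with
\[
\delta=O\big(K^5f^2\max\{f,m\}/n\big).
\]
Consequently, some local protocol has $\Det=O\big(\sqrt{f^3K^5/n}\big)$. Both bounds hold even if the adversary is told when each session starts and ends. A session consists of $O(K^2n/f)$ rounds with at most one call each, followed by standard push. Only the source keeps memory between sessions.
\end{theorem}

Put $m'=\max\{f,m\}$ and
\[
M=2^{18}K^5fm',\qquad W=\Big\lfloor\frac{Kn}{24f}\Big\rfloor,\qquad a=\frac{Kn}{MW},\qquad b=4K^2a.
\]
We may assume $Mf\le n/2$, since otherwise the bound on $\delta$ is trivial. Then $n/W\le48f/K$ and $b\le192K^2f/M\le1$. Lemma~\ref{lem:signed} provides three measures:
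\begin{itemize}
\item $\gamma$ on $[a,b]$, representing $P(0)$, with $\|\gamma\|\le2$;
\item $\alpha$ on $[0,f/m']$, representing $P'(0)$, with $\|\alpha\|\le2K^2m'/f$;
\item $\beta$ on $[0,1]$, representing $P(0)-\int P\,d\bar\gamma$, with $\|\beta\|\le2K^2b\le1$.
\end{itemize}
The choice of $M$ ensures that
\begin{equation}\label{eq:theta}
\theta:=\frac{2n}{W}\,\|\gamma\|\,\|\alpha\|\,\|\beta\|\le\frac{147456\,K^5fm'}{M}\le1.
\end{equation}

A session begins with phases $A_0,B_1,A_1,\dots,B_K,A_K$, each of $W$ rounds. A node \emph{calls at rate $x$} during a phase if it calls with probability $x$ in each round, independently. Algorithm~\ref{alg} gives the protocol. Unless stated otherwise, a call carries only the rumor and its callee does nothing. The measure in step~4 is a probability measure, by~\eqref{eq:theta} and because $\beta$ has total mass zero.

\begin{algorithm}[ht]
\caption{Compensated gossip with crowd $D$}
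\label{alg}
\smallskip
Before the first session, the source draws a uniform $M$-set $R\subset V\setminus D$. In each session:
\begin{enumerate}
\item The source draws $d\in\{0,\dots,K\}$ with probability $\pi_d=2^d/(2^{K+1}-1)$, and draws $x\sim\bar\gamma$. It calls at rate $x$ throughout $A_d$. Its first callee in $R$ becomes the \emph{hub}, and is sent $D$ and the schedule. If there is no such callee, the source starts standard push and the other steps are skipped.
\item For each $i>d$, the hub draws $y\sim\bar\alpha$ and calls at rate $y$ throughout $B_i$. Its first callee in $D$, if any, is sent $y$ and the schedule, and becomes the \emph{decoy} for $A_i$.
\item The decoy draws $z\sim\bar\beta$ and calls at rate $z$ throughout $A_i$.
\item \emph{Compensation.} If the decoy for $A_{d+1}$ is the source itself, it draws $z$ instead from
\[
\bar\beta+\theta\,\sgn_\gamma(x)\,\sgn_\alpha(y)\,\beta/\|\beta\|.
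\]
\item After $A_K$, the hub starts standard push.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Fix $F$ disjoint from $D$ and a source $u\in D$. The law of $R$ does not depend on $u$, and $R$ meets $F$ with probability at most $Mf/(n-m)\le2Mf/n$. Fix $R$ disjoint from $F$. Before the final push, the adversary then sees only the \emph{record} of each phase, that is, the calls to $F$ and their rounds.

Step~1 fails to find a hub with probability at most $(1-aM/n)^W\le e^{-K}$. When it succeeds, the hub is uniform in $R$, independently of $d$, $x$ and the record of $A_d$. At a cost of $e^{-K}$ in total variation, we may therefore assume that a uniform hub $h$ is always appointed, independently of these variables. Fix $h$.

\textbf{(The law of one phase)} Write $[\omega]$ for the point mass at $\omega$. For a node $w$, let
\[
\chi_w=\frac1n\sum_{c\in F}\big([(w,c)]-[\emptyset]\big).
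\]
This is a signed measure on records of one round, and $\|\chi_w\|=2p$. Let $\one$ be the point mass at the empty record of a phase. When $u$ calls at rate $x$, the record has law
\[
H(x)=([\emptyset]+x\chi_u)^{\otimes W}.
\]
We have $H(0)=\one$, and $H$ is tame on $[0,1]$ because $2pW\le K/8$. Put $\bar H=\int H\,d\bar\gamma$.

When the hub calls at rate $y$, the law of the record restricted to the event that $u$ becomes the decoy is
\[
J(y)=\sum_{t=1}^W\Big([\emptyset]+y\chi_h-\frac{ym}{n}[\emptyset]\Big)^{\otimes(t-1)}\otimes\frac yn[\emptyset]\otimes\big([\emptyset]+y\chi_h\big)^{\otimes(W-t)}.
\]
Thus $J(y)=(yW/n)\tilde J(y)$ with $\tilde J(0)=\one$. The polynomial $\tilde J$ is tame on $[0,f/m']$, because $W(f/m')(2p+m/n)\le3pW\le K/8$.

Truncate $H$ and $\tilde J$ as in~\eqref{eq:tau} and apply the three measures. This gives
\begin{equation}\label{eq:three}
\Big\|\int H\,d\gamma-\one\Big\|\le2\tau,\quad
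\Big\|\frac nW\int J\,d\alpha-\one\Big\|\le2K^2\tau,\quad
\Big\|\int H\,d\beta-(\one-\bar H)\Big\|\le2\tau.
\end{equation}

\textbf{(The law of one session)} Let $Z_d$ be the law of the view after $A_d$, including the final push, when the hub is active from then on and step~4 is not used. It does not depend on $u$. Step~4 adds a signed term to the law of $z$, so the view of the session has law
\[
P_u=\sum_{d=0}^K\pi_d\,\one^{\otimes2d}\otimes\bar H\otimes Z_d
+\sum_{d=0}^{K-1}\pi_d\,\one^{\otimes2d}\otimes\Gamma\otimes Z_{d+1}.
\]
Here $\Gamma$ covers the phases $A_d,B_{d+1},A_{d+1}$. By~\eqref{eq:theta} and~\eqref{eq:three},
\begin{align*}
\Gamma&=\frac{\theta}{\|\gamma\|\|\alpha\|\|\beta\|}\int H\,d\gamma\otimes\int J\,d\alpha\otimes\int H\,d\beta\\
&=2\cdot\one\otimes\one\otimes(\one-\bar H)+O(2^{-K}).
\end{align*}
Since $2\pi_d=\pi_{d+1}$, term $d$ of the second sum replaces $\bar H$ by $\one$ in term $d+1$ of the first. Only the term $d=0$ of the first sum is left unmatched, and $\pi_0\le2^{-K}$. Hence
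\[
P_u=\sum_{d=0}^K\pi_d\,\one^{\otimes(2d+1)}\otimes Z_d+O(2^{-K}).
\]
The sum on the right is a probability law that does not depend on $u$.

\textbf{(All sessions)} Average over $h$. Given $R$, the sessions are independent, so their errors add. Averaging over $R$ gives $\delta\le2Mf/n+O(k2^{-K})$, as claimed.

Finally, put $\zeta=\sqrt{f^3K^5/n}$, which we may assume is at most $1$, and take $m=\lceil1/\zeta\rceil$. Since $m'\le fm$, we get $\delta=O(\zeta^2m)=O(\zeta)$. Lemma~\ref{lem:crowd} gives $\Det=O(\zeta)$. The protocol remains local, because the source sends $D$ to the hub.
\end{proof}

\begin{remark}
It was shown in~\cite[Section~4.2]{BGH} that a source can betray itself by behaving unlike other nodes. Here such a difference is what hides it. With step~4, the view is almost that of a session in which the hub starts without having been called.
\end{remark}

\subsection{A Scheduled Protocol}

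In Algorithm~\ref{alg}, the source places many calls in order to find a hub that is unlikely to be curious. A scheduler can do better. The source calls once and starts a random walk, and decoys imitate it with walks that the scheduler cuts short.

\begin{theorem}[Hiding below $n^{1/2}$]\label{thm:sched}
There is a constant $c>0$ such that, if $f^2K^3\le cn$, every set $D$ of $m=\lceil\sqrt{n/K}\rceil$ nodes is $O(1/n)$-hidden from the ordered view by a scheduled protocol. Consequently, for all $f\le n/2$ and all $k$, some scheduled protocol has $\Det=O\big(\sqrt{f^2K^3/n}\big)$.
\end{theorem}

Fix $F$ disjoint from $D$. The ordered view of a finite sequence of calls is a word. Finite signed measures on words form a Banach algebra under concatenation, and its unit $\one$ is the point mass at the empty word.

In a \emph{walk from $w$}, node $w$ calls once, and each callee then places the next call. A \emph{short walk} stops after $K$ calls. A \emph{long walk} stops at the first call after the $K$-th whose callee is in $D$. This callee, the \emph{endpoint}, is uniform in $D$ and independent of the view of the walk. Let $Y_w$ and $E_w$ be the laws of the views of a short and a long walk from $w\in D$. A long walk has $K+n/m$ calls on average. So, for $c$ small enough,
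\begin{equation}\label{eq:near}
p\le\frac1{20},\qquad\|Y_w-\one\|\le2pK\le\frac1{32K},\qquad\|E_w-\one\|\le2p\Big(K+\frac nm\Big)\le\frac1{32K}.
\end{equation}
In particular $Y_w$ and $E_w$ are invertible. The next lemma says that they differ by a factor that hardly depends on $w$.

\begin{lemma}\label{lem:factor}
There is an element $T$ of the algebra such that $\|E_w-Y_wT\|\le5\cdot4^{-K}$ for all $w\in D$.
\end{lemma}

\begin{proof}
For $0\le s\le K$, define $Y^{(s)}$ and $E^{(s)}$ like $Y_w$ and $E_w$, but with $s$ in place of $K$ and with a uniform honest starting node. Put $T=(Y^{(K)})^{-1}E^{(K)}$ and $\Delta_s=E^{(s)}-Y^{(s)}T$. Then $\Delta_K=0$, and $\|T\|\le2$ because $\|Y^{(K)}-\one\|\le2pK$.

Split either walk at its first honest callee. This node is uniform among honest nodes and independent of the view so far. Hence, for $1\le s\le K$,
\[
\Delta_s=\sum_{r=1}^sU_r\Delta_{s-r}+\xi_s.
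\]
Here $U_r$ is the law of the view of the first $r$ calls, restricted to the event that the $r$-th callee is the first honest one. So $U_1=(1-p)\one$ and $\|U_r\|\le p^{r-1}$. The remainder $\xi_s$ comes from the event that the first $s$ callees are all curious, and $\|\xi_s\|\le3p^s$.

Let $\kappa=\max_s4^s\|\Delta_s\|$. Solving for the term $r=1$ gives
\[
(1-p)4^{s-1}\|\Delta_{s-1}\|\le\frac\kappa4+\kappa\sum_{r\ge2}(4p)^{r-1}+3p\le\frac\kappa2+\frac3{20}.
\]
As $\Delta_K=0$, this implies $\kappa\le1/3$. The same split for walks from $w$ gives
\[
\|E_w-Y_wT\|\le\sum_{r=1}^Kp^{r-1}\|\Delta_{K-r}\|+3p^K\le5\cdot4^{-K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sched}]
\textbf{(Signed programs)} Let $X$ be one of the laws $E_w$ or $Y_w$. Repeating the corresponding walk a $\mathrm{Poisson}(t)$ number of times gives a view with law $\exp(t(X-\one))$. This series in $t$ is tame on $[0,\Lambda]$ whenever $\Lambda\|X-\one\|\le K/8$. Take $\nu$ from Lemma~\ref{lem:signed}(d), and $\alpha$ from Lemma~\ref{lem:signed}(a) with $\Lambda=1/(16p)$. Then $\|\alpha\|\le32K^2p\le1$. By~\eqref{eq:tau}, \eqref{eq:near} and the Neumann series,
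\[
\int e^{t(X-\one)}\,d\nu(t)=X^{-1}+O(2^{-K}),\qquad
\int e^{t(Y_w-\one)}\,d\alpha(t)=Y_w-\one+O(2^{-K}).
\]

A \emph{program} is a tuple $(t_1,t_2,t_3,t_4,j)$ with $j\in\{0,1\}$. Running it for two informed nodes $(v,w)$ means running four batches of walks, of independent sizes $\mathrm{Poisson}(t_1),\dots,\mathrm{Poisson}(t_4)$, in this order:
\begin{enumerate}
\item long walks from $v$;
\item long walks from $w$;
\item short walks, from $v$ if $j=0$ and from $w$ if $j=1$;
\item short walks from $v$.
\end{enumerate}
Let $\Pi_{v,w}$ be the law of the resulting view, as a function of the program. Put $\sigma=\nu\otimes\nu\otimes\alpha\otimes\nu\otimes([0]-[1])$. Then
\begin{equation}\label{eq:prog}
\int\Pi_{v,w}\,d\sigma=E_v^{-1}E_w^{-1}(Y_v-Y_w)Y_v^{-1}+O(2^{-K}).
\end{equation}
The measure $\sigma$ has total mass zero, and $2m\|\sigma\|\le1024\,mK^2p\le1$ for $c$ small enough. So $\bar\sigma+2m\sigma$ is a probability measure.

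\textbf{(The protocol)} Each session begins with a long walk from the source, whose endpoint becomes the \emph{holder}. The following cycle is then repeated. With probability $1/2$, run standard push from the holder and end the session. Otherwise, with $v$ the holder:
\begin{enumerate}
\item run a long walk from $v$, and call its endpoint $w$;
\item draw a program from $\bar\sigma$ and run it for $(v,w)$;
\item run another long walk from $v$, whose endpoint is the new holder.
\end{enumerate}
There is one exception. In the first cycle, if $w$ is the source, the program is drawn from $\bar\sigma+2m\sigma$. All callers are informed, and no decision uses $F$.

\textbf{(Cancellation)} Let $Z$ be the law of the view of the repeated cycles, started from a uniform holder in $D$, without the exception. Let $u\in D$ be the source. The exception applies with probability $1/(2m)$, independently of the first holder and of the views of the first two walks. So the view of a session has law
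\[
P_u=E_uZ+\frac1m\sum_{v\in D}E_uE_v\Big(\int\Pi_{v,u}\,d\sigma\Big)E_vZ.
\]
By~\eqref{eq:prog}, the summand is $(Y_v-Y_u)Y_v^{-1}E_vZ+O(2^{-K})$. By Lemma~\ref{lem:factor}, $Y_uY_v^{-1}E_v=E_u+O(4^{-K})$. Hence the summand is $(E_v-E_u)Z+O(2^{-K})$, and
\[
P_u=\frac1m\sum_{v\in D}E_vZ+O(2^{-K}).
\]
The main term is a probability law that does not depend on $u$. Sessions are independent, so $\delta=O(k2^{-K})=O(1/n)$. Lemma~\ref{lem:crowd} gives the bound on $\Det$, which is trivial when $f^2K^3>cn$.
\end{proof}

Theorems~\ref{thm:count} and~\ref{thm:sched} place the threshold of the model of~\cite{BGH} at $n^{1/2}$.

\section{Locating the Source of Any Local Protocol}
\label{sec:attack}

We now show that no local protocol can improve on the exponent $1/3$ of Theorem~\ref{thm:local}.

\begin{theorem}[Detection above $n^{1/3}$]\label{thm:attack}
There is a constant $C$ such that, if $Cn^{1/3}\ln n\le f\le n/2$ and $k\ge C(n/f)\ln^2n$, every local protocol has
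\[
\Det\ge1-O(n^{-1/3}\ln n)
\]
against the timed view. A uniformly random set $F$ achieves this on average.
\end{theorem}

Write $\ell=\ln n$. The attack ignores surplus sessions, so we take $k=\lceil C(n/f)\ell^2\rceil$. Put
\[
q=\frac f{4n},\qquad N=\Big\lceil\frac{10\ell}q\Big\rceil,\qquad L=\Big\lceil\frac{15000N^2}n\Big\rceil.
\]

\begin{definition}[Cascades]
Let $e$ be a call in some session. The \emph{cascade} of $e$ is the following random experiment. A copy of the callee starts from the memory it had before the session, receives $e$, and receives nothing else. Each call that it places goes to a new copy of a uniformly random node. That copy also starts from its memory before the session and receives only that call, and so on. All copies use fresh coins.

The \emph{size} of the cascade at round $t$ is the number of its calls up to round $t$, including $e$, capped at $L$. The \emph{weight} $g_e(t)$ is the expected size at round $t$. It is $0$ before the round of $e$, and from that round on it is nondecreasing and lies in $[1,L]$.
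\end{definition}

\noindent\textbf{The attack.} Make each node a \emph{sensor} independently with probability $q$. Independently, draw a \emph{pool}, which is a list of $\lfloor f/2\rfloor$ independent uniform nodes. The sensors and the pool will be curious. A \emph{hit} is a call to a sensor.

In each session, let $t_2$ be the round of the second hit. If there is a second hit, and the first hit $e$ lies in an earlier round, estimate $g_e(t_2-1)$ by simulation on the pool. Add the estimate to the score of the caller of $e$. After $k$ sessions, output the node with the highest score.

\medskip
The analysis rests on three lemmas. They assume the hypotheses of Theorem~\ref{thm:attack}, and are proved in Appendix~\ref{app}. The first says that weights can be estimated.

\begin{lemma}\label{lem:pool}
Fix an execution, a call $e$, and a round $t$ not before that of $e$. From $e$ and the memories of its callee and of the pool, one can compute a number that lies in $[g_e(t)/2,\,2g_e(t)]$ with probability at least $1-n^{-2}$ over the pool and the coins.
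\end{lemma}

A \emph{collision} is a call whose callee is the source, or was called earlier in the session. Let $t_L$ and $t_N$ be the rounds of the $L$-th and the $N$-th call of a session, and let $u$ be the source. The second lemma says that the calls of the source have large total weight, since they must get the rumor going.

\begin{lemma}\label{lem:source}
Call a session \emph{good} if it has no collision up to round $t_L$ and
\[
\sum_{e\text{ placed by }u}g_e(t_L)\ge L/4.
\]
Given the past, each session is good with probability at least $1/2$.
\end{lemma}

The third says that no other node can match this weight on average. Such a node is rarely informed early, and when it is, its cascades really take place and use up the first $N$ calls.

\begin{lemma}\label{lem:decoy}
For $v\ne u$, let $\Phi_v=\sum_{e\text{ placed by }v}g_e(t_N-1)$, summed over one session. Then $\Phi_v\le LN$. Given the past, $\E\Phi_v\le12N^2/n\le L/1200$.
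\end{lemma}

The second hit almost always occurs among the first $N$ calls. The lemmas then suggest that the source gains much more score per session than any other node. Since the sensors are the same in all sessions, this needs a concentration argument, which is given in Appendix~\ref{app:final}.

\section{Concluding Remarks}

Random push gossip can protect a source for far longer than composition suggests, provided that the curious nodes are few enough. Up to logarithmic factors, the limit is $n^{1/3}$ curious nodes for local protocols against the timed view, and $n^{1/2}$ for scheduled protocols against the ordered view. The protection holds within a crowd, and by Theorem~\ref{thm:count} it cannot in general extend to all pairs of sources.

Several questions remain. We do not know whether some protocol below the thresholds hides the source forever. The simulation attack uses both locality and timing, and we have not found the threshold when only one of them is present. Theorem~\ref{thm:count}(ii) forces a long-lived local protocol to spend more than $f/2$ rounds on some sessions, while ours spends about $n/f$. Finally, our protocols are analyzed only on the complete graph and against passive curious nodes.

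\appendix
\section{Detailed Proofs}
\label{app}

\subsection{Parameters}

Let $\eta>0$ be a small absolute constant, and take $C$ large in terms of $\eta$. The hypotheses of Theorem~\ref{thm:attack} then force $n$ to be large, and give $80\ell\le N\le41n^{2/3}/C$. We have
\begin{equation}\label{eq:par}
LN\le\eta n,\qquad N/L\ge10\ell,\qquad(L-1)q=O(\ell n^{-1/3}),\qquad N\ell/\eta\le k\le n.
\end{equation}
The first bound follows from $LN\le N+15000N^3/n$. The second is clear if $L=1$, and otherwise $N/L\ge n/(30000N)$. The third follows from $L-1\le15000N^2/n$ and $Nq\le11\ell$. The fourth follows from the definition of $k$. In particular,
\begin{equation}\label{eq:par2}
L^2\le n/16,\qquad qn/L\ge10\ell/\eta,\qquad qk\ge10\ell^2/\eta.
\end{equation}
Each session has at least $n-1\ge N$ calls, so $t_L$ and $t_N$ exist. At most $L$ nodes are informed at the start of round $t_L$. Hence there are at most $2L-1$ calls up to round $t_L$, and at most $L$ of them are placed by the source.

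\subsection{Estimating Weights}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Put $g=g_e(t)$ and $B=\lfloor f/4\rfloor$. By~\eqref{eq:par2}, $B/L\ge5\ell/\eta$. A \emph{trial} simulates the cascade of $e$ up to round $t$, and stops early if it reaches $L$ calls. Each new callee is the next unused entry of the pool. Run trials until their sizes total at least $B$, and output $B$ divided by the number of trials. This uses fewer than $B+L\le\lfloor f/2\rfloor$ entries.

For the analysis, extend the pool and the trials indefinitely. The sizes are independent, lie in $[1,L]$ and have mean $g$. If the output is below $g/2$, then the first $\lfloor2B/g\rfloor$ sizes total less than $B$, although their expected total is at least $3B/2$. If the output is above $2g$, then the first $\lfloor B/(2g)\rfloor$ sizes total at least $B$, although their expected total is at most $B/2$. By the Chernoff bounds, these two events have total probability at most $2e^{-B/(12L)}\le n^{-2}$.
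\end{proof}

\subsection{Comparing Cascades with the Execution}

Lemmas~\ref{lem:source} and~\ref{lem:decoy} use the same coupling. Fix the history up to the start of some round, and a node $v$ that is informed by then. Draw the calls $e_1,e_2,\dots$ that $v$ would place from then on if it were never called again. Given these, draw an independent cascade for each $e_i$. Let $S(t)$ be the sum of the sizes of these cascades at round $t$, and let
\[
G(t)=\sum_ig_{e_i}(t).
\]
Given $e_1,e_2,\dots$, the variable $S(t)$ is a sum of finitely many independent terms in $[0,L]$, and its mean is $G(t)$.

Now run the real session with these draws as scripts. Node $v$ follows its script. An uninformed node that is reached by a scripted call follows the script of the corresponding copy. A node abandons its script as soon as it receives any other call. Nodes without a script use fresh randomness. The history up to any round depends only on the scripts up to that round, so the session has the correct law.

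\begin{proof}[Proof of Lemma~\ref{lem:source}]
Use the coupling with $v=u$, from the start of the session. Let $t^\circ$ be the first round with $G(t^\circ)\ge L/4$, or $\infty$ if there is none. It is determined by $e_1,e_2,\dots$. By monotone convergence and Markov's inequality, $\sup_{t<t^\circ}S(t)\ge L$ with probability at most $1/4$. The first $2L-1$ calls contain a collision with probability at most $4L^2/n\le1/4$.

Suppose that neither event occurs. Up to round $t_L$, the real calls are then exactly the scripted ones, so $S(t_L)\ge L$. Hence $t_L\ge t^\circ$ and $G(t_L)\ge L/4$. The session is good.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decoy}]
There are fewer than $N$ calls before round $t_N$, so $\Phi_v\le LN$. Also $\Phi_v=0$ unless $v$ is called before round $t_N$, which has probability at most $N/n$. Condition on such a history, up to the end of the round in which $v$ is first called. It suffices to show that $\Phi_v$ has conditional mean at most $12N$.

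Use the coupling from this point on. Let $t^\circ$ be the first round with $G(t^\circ)\ge10N$, or $\infty$ if there is none. Call a call \emph{remaining} if it comes after the conditioning and is among the first $N$ calls of the session. Consider three bad events.
\begin{enumerate}
\item Some remaining call goes to $v$. This has probability at most $N/n\le1/L$.
\item At least $2N/L$ remaining calls are collisions. Each is a collision with conditional probability at most $N/n\le1/L$, so this has probability at most $e^{-N/(3L)}$.
\item We have $t^\circ<\infty$ and $S(t^\circ)\le5N$. Conditioning on $e_1,e_2,\dots$, this has probability at most $e^{-10N/(8L)}$.
\end{enumerate}
By~\eqref{eq:par}, their total probability is at most $2/L$.

Suppose that none occurs. Then $v$ follows its script before round $t_N$, and $\Phi_v=G(t_N-1)$. Consider the real calls before round $t_N$. Call a cascade \emph{damaged} if one of these calls belongs to it and either is a collision or has the same callee as a collision. We can charge each damaged cascade to a collision so that each collision is charged at most twice: once for the cascade that contains it, and once for the cascade that contains the first call to its callee. So fewer than $4N/L$ cascades are damaged.

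In an undamaged cascade, every call before round $t_N$ is really placed, by induction on the rounds. Distinct cascades give distinct real calls. Therefore
\[
S(t_N-1)\le N+L\cdot4N/L=5N.
\]
Since the third event does not occur, $t_N-1<t^\circ$, and so $\Phi_v<10N$. The conditional mean of $\Phi_v$ is thus at most $10N+LN\cdot2/L=12N$.
\end{proof}

\subsection{Separating the Scores}
\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
Fix any source $u\in V$. The execution, the sensors and the pool are independent, and we expose them in this order.

\textbf{(The execution)} For $v\ne u$ and $c\in V$, let $a_v(c)$ be the sum of $g_e(t_N-1)$ over all sessions and all calls $e$ from $v$ to $c$. Let $a_u(c)$ be the sum of $g_e(t_L)$ over all good sessions and all calls $e$ from $u$ to $c$. Put $A=\sum_ca_u(c)$. We claim that, with probability $1-O(1/n)$,
\begin{equation}\label{eq:exec}
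A\ge\frac{kL}{16},\qquad
\sum_ca_v(c)\le\frac{kL}{600}\ \text{ for all }v\ne u,\qquad
a_v(c)\le Lr\ \text{ for all }v,c,
\end{equation}
where $r=12kL/n+6\ell$.

By Lemma~\ref{lem:source}, at least $k/4$ sessions are good, except with probability $e^{-k/16}$. This gives the first bound. By Lemma~\ref{lem:decoy}, the second fails for a given $v$ with probability at most $e^{-k/(3600N)}\le n^{-2}$.

For the third, call a call of $v\ne u$ \emph{early} if it is among the first $N$ of its session. Call a call of $u$ early if it is placed by round $t_L$. Only early calls contribute to $a_v(c)$. Whether a call is early is determined before its callee is drawn. So, among the first $2kL$ early calls of $v$, the number that go to $c$ is dominated by a $\mathrm{Binomial}(2kL,1/n)$ variable. It reaches $r$ with probability at most $2^{-r}\le n^{-4}$. The source has at most $kL$ early calls. In each session, a node $v\ne u$ has at most $\Phi_v+1$, since its calls before round $t_N$ have weight at least $1$. Under the second bound, this totals at most $2kL$. A union bound over $v$ and $c$ proves~\eqref{eq:exec}.

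\textbf{(The sensors)} With probability $1-O(1/n)$, the number of sensors is between $qn/2$ and $2qn=f/2$. Given such a set, the first $N$ calls of a session contain fewer than two hits with probability at most $2(1-q/2)^{\lfloor N/2\rfloor}\le3n^{-5/2}$. So with probability $1-O(1/n)$ we have $t_2\le t_N$ in every session.

Define the \emph{exact score} like the score, but with true weights in place of estimates. Put $X_v=\sum_{c\text{ sensor}}a_v(c)$. When $t_2\le t_N$ in every session, the exact score of each $v\ne u$ is at most $X_v$.

Fix an execution satisfying~\eqref{eq:exec}. Each $X_v$ is then a sum of independent terms in $[0,Lr]$. By~\eqref{eq:par2},
\[
\frac{qk}r\ge\frac12\min\Big\{\frac{qn}{12L},\frac{qk}{6\ell}\Big\}\ge\frac{\ell}{3\eta}.
\]
For $\eta$ small enough, the Chernoff bounds give
\[
\Pr\Big(X_v\ge\frac{qkL}{300}\Big)\le e^{-qk/(1800r)}\le n^{-2}\quad(v\ne u),\qquad
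\Pr\Big(X_u\le\frac{3qA}4\Big)\le e^{-qk/(512r)}\le n^{-2}.
\]

Consider a hit $e$ that contributes to $X_u$. If it is the only hit of its session up to round $t_L$, then $t_2>t_L$, and the exact score of $u$ gains at least $g_e(t_L)$. Let $X'$ be the part of $X_u$ that comes from the other hits. In a good session, the at most $2L-1$ calls up to round $t_L$ have distinct callees. Hence $\E X'\le qA(2L-2)q$. By Markov's inequality and~\eqref{eq:par},
\[
\Pr(X'\ge qA/4)\le8(L-1)q=O(\ell n^{-1/3}).
\]
Outside all these exceptional events, the exact score of $u$ is at least $qA/2\ge qkL/32$, and every other exact score is at most $qkL/300$.

\textbf{(The pool)} The at most $k\le n$ weights to be estimated do not depend on the pool. By Lemma~\ref{lem:pool}, all estimates are correct within a factor $2$, with probability at least $1-1/n$. The source then scores at least $qkL/64$, and every other node scores at most $qkL/150$. So the attack outputs $u$ with probability $1-O(\ell n^{-1/3})$.

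\textbf{(The curious set)} If there are at most $f/2$ sensors, extend the sensors and the pool uniformly at random to a set $F$ of $f$ nodes. Otherwise choose $F$ uniformly and guess arbitrarily. By symmetry, $F$ is uniform. Take $u$ uniform in $V$, and condition on $u\notin F$. This event has probability at least $1/2$, so the failure probability at most doubles. Given $F$, the source is now uniform in $V\setminus F$ and independent of the sensors and the pool, which the adversary can therefore sample itself. The bound thus holds on average over $F$, and so for some $F$.
\end{proof}

\end{document}
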